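# Identifying the Latent States of Dynamical Causal Processes from Unpaired Single-Cell Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing destroys the measured cell, so a perturbation time course reveals the distribution of a population at a few times and never the transition of a single cell. Jiang et al. recently proposed a latent dynamical causal model for such data, but their identifiability theorem assumes that the cell-level transition law is known. We prove identifiability from finitely many unpaired snapshots, for an arbitrary smooth invertible decoder and unknown nonparametric mechanisms of sublinear growth. For every such mechanism and almost every choice of noise parameters, one snapshot from each of $d_\nu+2$ environments identifies the $d_\nu$ responsive variables up to permutation and scaling. This result keeps the alignment condition of Jiang et al. and needs no hard interventions. For generic smooth mechanisms alignment is also unnecessary: $d+3$ snapshots from two environments identify both blocks of the $d$-dimensional state. The two snapshot counts are optimal up to the additive constants two and three.

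## 1 Introduction

Time-resolved perturbation screens are used to study how interventions change unobserved cellular programs. A fitted latent variable can be read as such a program only if the data determine it. These data are unpaired, since different cells are measured at different times.

**Existing Work.** Jiang et al. [1] split the latent state into an invariant block $z_\iota$ and a responsive block $z_\nu$, both evolving with additive Gaussian noise. Their Theorem 4.1 asserts that $z_\iota$ is identified up to an affine map and $z_\nu$ up to permutation, scaling and shift. It requires the transition laws $p(x^t\mid x^{t-1},u)$ in at least $2d_\nu+1$ environments, an alignment condition, and an intervention removing the parents of each responsive variable. Later results for related models need fewer environments, but still use laws of trajectories [2, 3].

**Challenges.** Given the previous state, the current latent state is Gaussian, and existing proofs rest on this finite-dimensional structure. A snapshot integrates the previous state out. What remains is a Gaussian convolved with an unknown distribution, which changes with time and environment. Its coordinates are dependent, and its log-density lies in no fixed finite-dimensional family.

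**Implications.** Guarantees based on transitions therefore do not apply to the data for which the model was designed. One has to show that no nonlinear change of coordinates maps a few Gaussian convolutions to other Gaussian convolutions.

**Contributions.** We prove a rigidity theorem of this kind (Appendix A) and obtain the following results.

- *Identifiability for every sublinear mechanism.* In the guarantee for $z_\nu$, we replace $2d_\nu+1$ transition laws by $d_\nu+2$ single-time marginals and remove the parent-removing interventions (Theorem 1).
- *Two environments without alignment.* For generic smooth sublinear mechanisms, the full conclusion of [1] follows from $d+2$ control snapshots and one perturbed snapshot (Theorem 2).
- *Limits.* The two theorems need at least $d_\nu$ and $d$ snapshots respectively, and linear growth of any positive slope defeats Theorem 1. We also show that the claim about $z_\iota$ in [1] is false as stated (Proposition 3).

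## 2 Related Work

### 2.1 Identifiable Latent Dynamics

Temporal causal representation learning usually assumes that consecutive states are observed jointly [5, 6]. Tolle et al. [2] prove affine identifiability for Gaussian transitions whose mean has a full-rank Jacobian at some point, and refine it using hard interventions. Wang et al. [3] identify the coordinates of a latent diffusion from its path laws in two environments with distinct variance ratios. Theorem 2 uses a similar ratio condition with finitely many marginals. Sun and Zhang [4] do treat unpaired data. They assume a scaled isometric decoder, a velocity field of minimal kinetic energy, and marginals at all times in an interval. We make none of these assumptions.

### 2.2 Identifiable Representations from Unpaired Distributions

Results for general nonlinear mixing assume conditionally independent latents [7, 8], a linear Gaussian causal model [9], or a causal model with independent noises on a latent acyclic graph [10]. A snapshot generally has none of these forms, because the previous state confounds all its coordinates. Kivva et al. [11] allow Gaussian mixture priors but require a piecewise affine decoder.

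We borrow the cancellation of Jacobians in density ratios from [7, 8], alignment from [1, 12], joint diagonalization from [13, 3], and measure-preserving counterexamples from [14]. Our analytic tools are Jensen's inequality and Kolmogorov's weak-type inequality for conjugate functions, in their Brownian form (see [15]).

## 3 Setup and Latent Dynamical Causal Model

### 3.1 Problem Setup

A cell in environment $u$ has latent state $z^t=(z^t_\iota,z^t_\nu)\in\mathbb R^{d_\iota}\times\mathbb R^{d_\nu}$ and expression profile $x^t$. Here $d_\iota\ge0$, $d_\nu\ge1$ and $d=d_\iota+d_\nu$. A *snapshot* is the law of $x^t$ given $u$, for one pair $(t,u)$ with $t\ge1$. Finitely many snapshots are observed.

### 3.2 The Latent Dynamical Causal Model

We use the model of [1]:
$$
z^t=F(z^{t-1},u)+n^t,\qquad F(z,u)=\big(f_\iota(z_\iota),f_\nu(z,u)\big),\qquad x^t=g(z^t). \tag{1}
$$

- **Noise.** The vector $n^t\sim\mathcal N(\mu(u),\Lambda(u)^{-1})$ is independent of the past, with $\Lambda(u)=\operatorname{diag}(\sigma^{-2}(u))$. The invariant parts $\mu_\iota,\Lambda_\iota$ do not depend on $u$.
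- **Dynamics.** The mechanisms are Borel maps. Both $f_\nu(\cdot,u)$ and the law of $z^0$ may depend arbitrarily on $u$.
- **Observation.** The decoder $g$ is a smooth diffeomorphism from $\mathbb R^d$ onto the data manifold.

Let $\theta$ collect these objects, and let $p^t_u$ be the density of $z^t$. Let $\hat\theta$ be a second model with the same block dimensions and data manifold. Put $h=g^{-1}\circ\hat g$, so that $z=h(\hat z)$. The two models have the same snapshot at $(t,u)$ exactly when
$$
\hat p^t_u=(p^t_u\circ h)\,|\det Dh|. \tag{2}
$$

## 4 Theoretical Guarantee: Identifiability

We ask when finitely many equations (2) force
$$
z_\nu=\mathbf P_\nu\hat z_\nu+c_\nu, \tag{3}
$$
$$
z_\iota=\mathbf A_\iota\hat z_\iota+c_\iota, \tag{4}
$$
where $\mathbf P_\nu$ is a scaling-permutation matrix and $\mathbf A_\iota$ is nonsingular. These are statements about $h$, so they then hold at all times and in all environments, observed or not.

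**Assumption 1 (Sublinear Mechanisms).** In each environment, $\mathbb E e^{c|z^0|^2}<\infty$ for some $c>0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|F(z,u)|\le\varepsilon|z|+C_\varepsilon$ for all $z$.

**Assumption 2 (Variance Sufficiency).** The matrices $\Lambda_\nu(u_e)-\Lambda_\nu(u_0)$, $1\le e\le d_\nu$, are linearly independent.

**Assumption 3 (Invariant Alignment).** The estimated block $\hat z_\iota$ is a function of $z_\iota$ alone.

**Theorem 1 (One Snapshot per Environment).** *Take distinct environments $u_0,\dots,u_{d_\nu+1}$ and any times $t_0,\dots,t_{d_\nu+1}\ge1$. Fix all of $\theta$, subject to Assumptions 1 and 2, except for $\beta=(\mu_\nu(u_{d_\nu+1}),\sigma^2_\nu(u_{d_\nu+1}))$. The following holds for Lebesgue-almost every $\beta$.*

*If $\hat\theta$ satisfies Assumptions 1 and 3 and matches the $d_\nu+2$ snapshots at $(t_e,u_e)$, then (3) holds, and $z_\iota=h_\iota(\hat z_\iota)$ for a diffeomorphism $h_\iota$.*

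The second theorem uses a control $u_0$ and one perturbation $u_1$.

**Assumption 4 (Distinct Variance Responses).** The ratios $\sigma^2_{\nu,j}(u_1)/\sigma^2_{\nu,j}(u_0)$ are pairwise distinct and differ from $1$.

Let $\mathcal F$ be the space of triples $f=(f_\iota,f_\nu(\cdot,u_0),f_\nu(\cdot,u_1))$ of smooth sublinear maps. Its topology is given by the norm $\sup_z|\phi(z)|/(1+|z|)$ of each member $\phi$, together with locally uniform convergence of all derivatives. It is a Fréchet space.

**Theorem 2 (Two Environments without Alignment).** *Fix initial laws as in Assumption 1 and noise parameters satisfying Assumption 4. Fix distinct times $t_0,\dots,t_{d+1}\ge2$ and a time $t_*\ge2$. There is a dense $G_\delta$ subset of $\mathcal F$ on which the following holds for every decoder $g$.*

*If $\hat\theta$ satisfies Assumption 1 and matches the $d+3$ snapshots at $(t_0,u_0),\dots,(t_{d+1},u_0)$ and $(t_*,u_1)$, then (3) and (4) both hold.*

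In both theorems the exceptional set concerns only the true model. The competing model need not be generic, and its mechanisms need not be smooth.

**Proposition 3 (Limits).**

1. *With fewer than $d_\nu$ snapshots, every $\theta$ has an aligned competitor that differs only in its decoder, matches the snapshots, and violates (3). With fewer than $d$ snapshots, every $\theta$ has a matching competitor that differs only in its decoder and has non-affine $h$.*
2. *For every $\varepsilon\in(0,1)$, Theorem 1 becomes false if competitors with $\varepsilon$-Lipschitz affine mechanisms are admitted.*
3. *Conclusion (4) can fail under the hypotheses of Theorem 1, and also under those of [1, Theorem 4.1].*

The proofs are in Appendices A–D.

*Proof sketch.* Latent snapshot densities extend to entire functions. Their ratios are preserved by $h$, so $h$ is analytic on a dense open set. One additional generic snapshot makes the analytic continuation of $h$ single-valued. The main difficulty is that this continuation could blow up. We run Brownian motion on a complex line and use the ratios to control $\operatorname{Re}h_j^2$ (Theorem 1) or $\operatorname{Re}h_j$ (Theorem 2). Kolmogorov's inequality then controls $|h|$, which forces $h$ to be a polynomial. Gaussian tails make this polynomial affine, and the variances determine its axes. For Theorem 2 we apply this argument to special mechanisms and pass to generic ones by compactness.

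*Justification of Assumptions 1–4.* Assumption 1 covers all bounded mechanisms, including saturating regulatory responses. Proposition 3(2) shows that some such restriction is needed for snapshots. Assumption 2 follows, after relabelling, from the rank condition of [1], whose precision rows must have rank $d_\nu$. Assumption 3 is the consequence of zero alignment loss stated in [1, Assumption 4.2], and is empty when $d_\iota=0$. Assumptions 2 and 4 hold for almost all variances.

*Insights.* Under sublinear dynamics, the most recent noise term determines the leading tail behaviour of a snapshot. A change in variance therefore remains visible after the previous state is integrated out. Theorem 2 also shows that exact distribution matching generically separates the two blocks by itself, without the cross-environment pairs used to enforce alignment.

## 5 Conclusion and Limitations

The latent states of model (1) can be identified from a nearly minimal number of unpaired snapshots, without hard interventions. The price, relative to [1], is a growth condition and an exceptional set of true parameters. That set is Lebesgue-null in Theorem 1 and meagre in Theorem 2. The results concern exact distributions and give no finite-sample rates. They identify the states, and we do not claim that finitely many snapshots determine $F$. The exact minimal numbers of snapshots remain open.

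## A A Rigidity Theorem for Entire Densities

The letter $C$ denotes a positive constant that may change from line to line.

### A.1 Preliminaries

Let $Q(z)=z^\top\Lambda z/2$, with $\Lambda$ positive and diagonal. A *Gaussian mixture with precision $\Lambda$* is a function $p(z)=\int e^{-Q(z-m)}\pi(dm)$, where $\pi$ is a nonzero finite positive measure on $\mathbb R^n$. It is *light* if $\int e^{K|m|^2}\pi(dm)<\infty$ for every $K$.

**Lemma A.1.**

(a) *A Gaussian mixture is entire. It satisfies $|p(z)|\le Ce^{C|z|^2}$ on $\mathbb C^n$ and $p(x)\ge e^{-C|x|^2}/C$ on $\mathbb R^n$.*

(b) *If $p$ is light, then $L=e^Qp$ satisfies $\log|L(z)|\le\varepsilon|z|^2+C_\varepsilon$ on $\mathbb C^n$ for every $\varepsilon>0$. On $\mathbb R^n$, $\log L(x)=o(|x|^2)$ and $\nabla\log L(x)=o(|x|)$.*

(c) *For $t\ge1$, the density $p^t_u$ and its slices $p^t_u(a,\cdot)$, $a\in\mathbb R^{d_\iota}$, are Gaussian mixtures with precisions $\Lambda(u)$ and $\Lambda_\nu(u)$. They are light under Assumption 1.*

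*Proof.* (a) Use $|e^{-Q(x+iy-m)}|=e^{Q(y)-Q(x-m)}$. For the lower bound, restrict $\pi$ to a ball of positive mass.

(b) We have $|L(z)|\le\int e^{\|\Lambda\||z||m|}d\pi\le e^{\varepsilon|z|^2}\int e^{\|\Lambda\|^2|m|^2/(4\varepsilon)}d\pi$. On $\mathbb R^n$ the function $\log L$ is convex. Hence it has an affine minorant, and $|\nabla\log L(x)|\le 2|x|^{-1}\sup_{|y|\le2|x|}|\log L(y)|$.

(c) The mixing measure is proportional to the law of $F(z^{t-1},u)+\mu(u)$. For a slice, this law is reweighted by a bounded positive function and projected to the responsive block. Under Assumption 1, induction gives $\mathbb Ee^{c_t|z^t|^2}<\infty$ for some $c_t>0$. Sublinearity then gives lightness. ∎

Let $U\ni0$ be a bounded open subset of $\mathbb C$. Its *exit point* $\xi$ is the point where planar Brownian motion started at $0$ first leaves $U$. We use the standard inequality $\phi(0)\le\mathbb E\phi(\xi)$ for $\phi$ subharmonic near $\overline U$.

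**Lemma A.2 (Jensen, Kolmogorov).** *If $\psi$ is holomorphic near $\overline U$, then*
$$
\mathbb E\big|\log|\psi(\xi)|\big|\le2\,\mathbb E\log^+|\psi(\xi)|-\log|\psi(0)|\qquad\text{if }\psi(0)\ne0, \tag{5}
$$
$$
r\Pr(|\psi(\xi)|\ge r)\le2|\psi(0)|+2\,\mathbb E|\operatorname{Re}\psi(\xi)|\qquad\text{for }r>0. \tag{6}
$$

*Proof.* Inequality (5) follows from $|\log|=2\log^+-\log$ and the subharmonicity of $\log|\psi|$.

For $\zeta=x+iy$, put $\eta=|x|+iy$ and $\phi(\zeta)=\operatorname{Re}\frac{\eta}{1+\eta}-|x|$. This function is continuous, even in $x$, and harmonic for $x\neq0$. Its right derivative in $x$ at $x=0$ is $\operatorname{Re}(1+iy)^{-2}-1\le0$, so it is superharmonic. Also
$$
\tfrac12\mathbf 1_{\{|\zeta|\ge1\}}-|x|\le\phi(\zeta)\le|\zeta|.
$$
Now (6) follows from $\mathbb E\phi(\psi(\xi)/r)\le\phi(\psi(0)/r)$. ∎

Let $P=(P_0,\dots,P_m)$ be entire functions on $\mathbb C^n$, with $m\ge n$ and $P_0\not\equiv0$. Put
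$$
R_e=P_e/P_0,\qquad R=(R_1,\dots,R_n),\qquad G=P_0^{2n+1}\det DR .
$$
The function $G$ is entire. It is nonzero exactly where $P_0\ne0$ and $R$ is locally biholomorphic. Call $P$ *separating* if $G\not\equiv0$ and the following holds: every holomorphic map $\sigma$ from a ball in $\{G\ne0\}$ into $\{G\ne0\}$ with $R_e\circ\sigma=R_e$ for all $e\le m$ is the identity.

**Lemma A.3.** *Fix $P_0,\dots,P_n$ with $G\not\equiv0$. There is a countable set of triples $(z,z',\alpha)$, with $z\ne z'$ in $\mathbb C^n$ and $\alpha\in\mathbb C\setminus\{0\}$, with the following property. An extension $(P_0,\dots,P_m)$ is separating whenever $P_m(z)\ne\alpha P_m(z')$ for all these triples.*

*Proof.* Let $z$ range over a countable dense subset of $\{G\ne0\}$. Let $z'$ range over the other points of $\{G\ne0\}$ with $R(z')=R(z)$. These form a discrete, hence countable, set. Put $\alpha=P_0(z)/P_0(z')$. A non-identity $\sigma$ as above moves some chosen $z$, and $z'=\sigma(z)$ then gives $P_m(z)=\alpha P_m(z')$. ∎

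### A.2 Rigidity

**Theorem A.4.** *Let $P$ be separating and satisfy one of the following conditions.*

- **(V)** *$P_0,\dots,P_n$ are light Gaussian mixtures whose precision differences $\Lambda_e-\Lambda_0$, $1\le e\le n$, are linearly independent.*
- **(D)** *$|\operatorname{Re}z|\le C+\log\big(1+\sum_{e=1}^m|R_e(z)|\big)$ wherever $P_0(z)\ne0$.*

*Let $\hat P_0,\dots,\hat P_m$ be entire, with $|\hat P_e(w)|\le Ce^{C|w|^2}$. Suppose that some linear combination $p$ of the $P_e$ and the same combination $\hat p$ of the $\hat P_e$ satisfy*
$$
|p(x)|\le Ce^{-|x|^2/C},\qquad|\hat p(x)|\ge e^{-C|x|^2}/C\qquad(x\in\mathbb R^n). \tag{7}
$$
*Let $h$ be a holomorphic map from a ball of $\mathbb C^n$ with real centre into $\mathbb C^n$, real at real points, such that*
$$
\hat P_e=(P_e\circ h)\det Dh\qquad(0\le e\le m). \tag{8}
$$
*Then $h$ is affine.*

*Proof.* **Step I: Single-valued continuation.** By (7) and (8), $\det Dh\not\equiv0$, so the image of $h$ has interior. Choose $w_0$ at which $\det Dh$ and $(GP_1\cdots P_n)\circ h$ are nonzero. Define $\hat R_e,\hat R,\hat G$ from $\hat P$. Near $w_0$ we have $\hat R_e=R_e\circ h$, and $\hat G,\hat P_0,\dots,\hat P_n$ are nonzero at $w_0$.

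The set
$$
\Gamma=\{(w,z):\hat G(w)G(z)\ne0,\ \hat R(w)=R(z)\}
$$
is locally the graph of a biholomorphism. Let $V$ be its connected component through $(w_0,h(w_0))$. By the identity theorem, $\hat R_e(w)=R_e(z)$ on $V$ for all $e\le m$.

Suppose $(w,z)$ and $(w,z')$ lie in $V$, with local graphs $h_1$ and $h_2$. Then $h_2\circ h_1^{-1}$ preserves every $R_e$, and separation gives $z=z'$. Thus $V$ is the graph of a holomorphic map $\tilde h$ on an open set $\Omega$, and $\tilde h=h$ near $w_0$.

Fix a unit vector $v\in\mathbb C^n$. On $\Omega_v=\{\zeta\in\mathbb C:w_0+\zeta v\in\Omega\}$, define
$$
k(\zeta)=\tilde h(w_0+\zeta v),\qquad\Delta(\zeta)=\hat G(w_0+\zeta v)\,G(k(\zeta)).
$$
Since $V$ is relatively closed in $\{\hat G(w)G(z)\ne0\}$,
$$
\{\zeta\in\Omega_v:|\zeta|\le s,\ |k|\le N,\ |\Delta|\ge\delta\}\ \text{ is compact for all }s,N,\delta>0. \tag{9}
$$

**Step II: A tail bound.** Let $s\ge1+|k(0)|$. Call an open set $U$ *admissible* if $0\in U\subset\{|\zeta|<s\}$ and $\overline U\subset\Omega_v$. We claim that its exit point satisfies
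$$
\Pr(|k(\xi)|\ge r)\le Cs^2/r\qquad(r>0), \tag{10}
$$
with $C$ independent of $s,r,U$. Below, hatted functions are evaluated at $w_0+\xi v$. By (5),
$$
\mathbb E\big|\log|\hat P_e|\big|\le Cs^2\qquad(0\le e\le n). \tag{11}
$$

Under (D), we have $|\operatorname{Re}k(\xi)|\le Cs^2+\big|\log|\hat P_0|\big|$. Hence $\mathbb E|\operatorname{Re}k(\xi)|\le Cs^2$. Applying (6) to each coordinate gives (10).

Under (V), write $P_e=e^{-Q_e}L_e$. Almost surely, at $\xi$,
$$
\operatorname{Re}(Q_e-Q_0)(k)=\log|L_e(k)|-\log|L_0(k)|-\log|\hat P_e|+\log|\hat P_0|\qquad(1\le e\le n).
$$
Each $z_j^2$ is a real linear combination of the forms $Q_e-Q_0$. Apply (5) to $L_e\circ k$, and use Lemma A.1(b) and (11). For every $\varepsilon>0$ this gives
$$
\mathbb E|\operatorname{Re}(k_j(\xi)^2)|\le\varepsilon\,\mathbb E|k(\xi)|^2+C_\varepsilon s^2 .
$$
If $|k|\ge r$, then $|k_j^2|\ge r^2/n$ for some $j$. So (6), with $\varepsilon=1/(8n^2)$, yields
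$$
r^2\Pr(|k(\xi)|\ge r)\le\tfrac14\mathbb E|k(\xi)|^2+C_1s^2 \tag{12}
$$
for every admissible set.

Let $S$ be the maximum of $|k|$ along the Brownian path until it leaves $U$. For $r\ge s$, the set $U\cap\{|k|<r\}$ is admissible. At its exit point, $|k|\le\min(S,r)$, and $|k|=r$ whenever $S\ge r$. Put $H(r)=\mathbb E\min(S,r)^2+4C_1s^2$. Then (12) gives $r^2\Pr(S\ge r)\le H(r)/4$. The function $H$ is locally Lipschitz, and
$$
H'(r)=2r\Pr(S\ge r)\le\frac{H(r)}{2r}\qquad\text{for almost every }r\ge s.
$$
Thus $H(r)\le(1+4C_1)s^2(r/s)^{1/2}$, and $\Pr(S\ge r)\le C(s/r)^{3/2}$. This proves (10) for $r\ge s$. For $r<s$ it is trivial.

**Step III: The map is a polynomial.** Write $k(\zeta)=\sum_ia_i\zeta^i$ near $0$, and fix $j\ge3$. The function
$$
\psi(\zeta)=\zeta^{-j}\Big(k(\zeta)-\sum_{i<j}a_i\zeta^i\Big)
$$
is holomorphic on $\Omega_v$, with $\psi(0)=a_j$. For large $N$ and small $\delta$, the set
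$$
U=\{\zeta\in\Omega_v:|\zeta|<s,\ |k|<N,\ |\Delta|>\delta\}
$$
is admissible by (9).

If $|\xi|<s$, then $|k(\xi)|=N$ or $|\Delta(\xi)|=\delta$. The first event has probability at most $Cs^2/N$. On $\overline U$, $|\Delta|$ is bounded in terms of $s$ and $N$, so by (5) the second event has probability at most $C(s,N)/\log(1/\delta)$. Choosing $N$ and then $\delta$, we can make $\Pr(|\xi|<s)$ arbitrarily small.

Integrating (10) gives $\mathbb E|k(\xi)|^{1/2}\le Cs$. On the circle $|\zeta|=s$ we have $|\psi|\le s^{-j}|k|+C/s$. Inside the circle we have $|\psi|\le C(s)(1+|k|)$, because $\psi$ is bounded near $0$. Subharmonicity of $|\psi|^{1/4}$ and the Cauchy–Schwarz inequality give
$$
|a_j|^{1/4}\le\mathbb E|\psi(\xi)|^{1/4}\le Cs^{1/2-j/4}+Cs^{-1/4}+C(s)\Pr(|\xi|<s)^{1/2}.
$$
Send the last term to $0$, and then let $s\to\infty$. We get $a_j=0$. Since $v$ and $j\ge3$ were arbitrary, $h$ is a polynomial.

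**Step IV: The polynomial is affine.** The identity $\hat p=(p\circ h)\det Dh$ now holds on all of $\mathbb C^n$, and $h$ has real coefficients. By (7), $|h(x)|^2\le C(1+|x|^2)$ on $\mathbb R^n$. Hence $h$ is affine. ∎

**Remark A.5.** Suppose a smooth diffeomorphism $h$ of $\mathbb R^n$ satisfies (8) for entire tuples with $G\not\equiv0$. Near each point of the dense open set $\{G\circ h\ne0\}$, we have $h=R^{-1}\circ\hat R$ for a local inverse of $R$. So $h$ extends holomorphically to a complex ball about that point, and (8) persists there. If the tuples satisfy the hypotheses of Theorem A.4, then $D^2h$ vanishes on a dense set, and $h$ is affine on $\mathbb R^n$.

## B Proof of Theorem 1

Put $n=d_\nu$, $p_e=p^{t_e}_{u_e}$ and $\Lambda_e=\Lambda_\nu(u_e)$. For $a\in\mathbb Q^{d_\iota}$, consider the slices $P_e=p_e(a,\cdot)$, $0\le e\le n+1$. When $d_\iota=0$, these are the densities themselves. They satisfy (V) by Lemma A.1 and Assumption 2.

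**Step I: The ratios have full rank.** By Lemma A.1(b), an invertible linear image $\Phi$ of $(\log R_1,\dots,\log R_n)$ satisfies $\Phi_j(x)=x_j^2+o(|x|^2)$ on $\mathbb R^n$. Consider the cube $[r,2r]^n$ with $r$ large. Then $\Phi_j<2r^2$ on the face $x_j=r$, and $\Phi_j>3r^2$ on the face $x_j=2r$.

The Poincaré–Miranda theorem states that a continuous map from an $n$-cube to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces. So the image of $\Phi$ contains $[2r^2,3r^2]^n$. Sard's theorem gives $\det D\Phi\not\equiv0$, and hence $G\not\equiv0$.

**Step II: Separation for almost every $\beta$.** The functions $P_0,\dots,P_n$ do not depend on $\beta$. Fix a triple $(z,z',\alpha)$ from Lemma A.3, and write $(t,u)=(t_{n+1},u_{n+1})$. Up to a positive factor, $P_{n+1}(z)-\alpha P_{n+1}(z')$ equals
$$
\chi(\beta)=\mathbb E\big[\omega\,\big(e^{-Q_{n+1}(z-M)}-\alpha e^{-Q_{n+1}(z'-M)}\big)\big],\qquad M=f_\nu(z^{t-1},u)+\mu_\nu(u).
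$$
Here $\omega$ is the density of $n_\iota^t$ evaluated at $a-f_\iota(z_\iota^{t-1})$, with $\omega=1$ if $d_\iota=0$. It is bounded and positive, and does not depend on $\beta$.

The function $\chi$ is real analytic. Indeed, write it as an integral over $z^0,\dots,z^{t-1}$ against the initial law and the Gaussian transition kernels. For complex $\beta$ near a real value, the $s$-th kernel has modulus at most $C\exp(-|z^s-F(z^{s-1},u)|^2/C)$, and the remaining factor is bounded. This gives an integrable majorant.

To see that $\chi\not\equiv0$, take $\mu_\nu(u)=b/\varepsilon$ with $b\in\mathbb R^n$, and set all responsive variances to $\varepsilon^{-2}$. Drive these chains with the same standard Gaussian variables. As $\varepsilon\to0$, each $\varepsilon z^s$ stays bounded almost surely, by induction on $s$. Sublinearity then gives $\varepsilon M\to b$.

Put $\varphi(y)=e^{-y^\top y/2}$, so that $e^{-Q_{n+1}(z-M)}=\varphi(\varepsilon z-\varepsilon M)$. Both $\varphi$ and $\nabla\varphi$ are bounded on $\{|\operatorname{Im}y|\le1\}$. Bounded convergence gives
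$$
\chi\to(1-\alpha)\varphi(b)\,\mathbb E\omega,\qquad\text{and, if }\alpha=1,\qquad\chi/\varepsilon\to(z-z')^\top b\;\varphi(b)\,\mathbb E\omega .
$$
The relevant limit is nonzero for a suitable $b$.

A nonzero real analytic function on a connected open set has a null zero set. Discard these sets for the countably many $a$ and triples. For every remaining $\beta$, the slices are separating at every rational $a$.

**Step III: The map is affine on each slice.** By Assumption 3, the invariant part of $h^{-1}(z)$ is $\phi(z_\iota)$ for a smooth map $\phi$. The Jacobian of $h^{-1}$ is block triangular, so $\phi$ is a local diffeomorphism. For every $b\in\mathbb R^{d_\iota}$, the set $\phi^{-1}(b)\times\mathbb R^n=h(\{b\}\times\mathbb R^n)$ is nonempty and connected. Hence $\phi$ is bijective, and
$$
h(b,w)=(h_\iota(b),h_b(w)),
$$
where $h_\iota=\phi^{-1}$ and each $h_b$ is a diffeomorphism.

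Suppose $a=h_\iota(b)$ is rational. By (2), $h_b$ satisfies (8) with $\hat P_e=\pm\hat p_e(b,\cdot)/|\det Dh_\iota(b)|$, the sign being that of $\det Dh_b$. Lemma A.1 supplies the growth bound on $\hat P_e$, and (7) with $p=P_0$. By Remark A.5, $h_b$ is affine. Such $b$ are dense, so
$$
h_b(w)=A(b)w+c(b)\qquad\text{for all }b,
$$
with $A$ and $c$ continuous.

**Step IV: Component-wise identifiability.** Equation (2) now reads
$$
\log\hat p_e(b,w)=\log p_e\big(h_\iota(b),A(b)w+c(b)\big)+\kappa(b) \tag{13}
$$
for a function $\kappa$. Comparing quadratic growth in $w$ by Lemma A.1(b) gives $A(b)^\top\Lambda_eA(b)=\hat\Lambda_e$.

The $\Lambda_e$ span the diagonal matrices, and the $\hat\Lambda_e$ are diagonal. So $A(b)^\top E_{jj}A(b)$ is diagonal for each matrix unit $E_{jj}$. Thus each row of the invertible matrix $A(b)$ has exactly one nonzero entry, and $A(b)$ is a scaling-permutation matrix. Only finitely many such matrices satisfy $A^\top\Lambda_0A=\hat\Lambda_0$. By continuity, $A(b)=A$ is constant.

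Finally, subtract (13) at $b'$ from (13) at $b$, with $e=0$. Apply the gradient bound of Lemma A.1(b) to the joint densities. As $|w|\to\infty$, the left side is $o(|w|)$, while the right side is $-(c(b)-c(b'))^\top\Lambda_0Aw+o(|w|)$. Hence $c$ is constant, which proves (3). ∎

## C Proof of Theorem 2

Let $p_0,\dots,p_{d+1}$ be the control densities and $p_{d+2}$ the perturbed density. We use two consequences of the recursion $p_u^t(z)=\mathbb E\gamma_u(z-F(z^{t-1},u))$, where $\gamma_u$ is the noise density.

- **Continuity.** Suppose Borel mechanisms converge pointwise outside a set that is null for Lebesgue measure and the initial law. Then the densities converge in $L^1(\mathbb R^d)$ and locally uniformly on $\mathbb C^d$. This follows by induction on $t$ from bounded convergence and Scheffé's lemma.
- **Analyticity.** Along a line $f+\tau(f'-f)$ through two bounded mechanisms, each $p_u^t(z)$ is entire in $\tau$. Indeed, for complex $\tau$ in a compact set, the kernels are dominated as in Step II of Appendix B.

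**Step I: The exceptional sets.** Call the tuple $(p_e)$ *degenerate* if the map $(p_e/p_0)_{e\ge1}$ has rank less than $d$ everywhere. For an integer $N\ge1$, call it *$N$-bad* if there are entire functions $\hat p_e$ and a holomorphic map $h$ on $\{|w|<1/N\}$, real at real points, such that
$$
\hat p_e=(p_e\circ h)\det Dh,\qquad|h|\le N,\qquad\|D^2h(0)\|\ge1/N,
$$
$$
|\hat p_e(w)|\le Ne^{N|w|^2}\ \text{ on }\mathbb C^d,\qquad|\hat p_0(x)|\ge e^{-N|x|^2}/N\ \text{ on }\mathbb R^d .
$$
Both properties pass to locally uniform limits. For degeneracy, the $d\times d$ minors of $(p_0\nabla p_e-p_e\nabla p_0)_e$ vanish in the limit. For $N$-badness, apply Montel's theorem to $h$ and the $\hat p_e$. Hence the set $\mathcal B_N$ of $f\in\mathcal F$ whose tuple is degenerate or $N$-bad is closed.

**Step II: Each $\mathcal B_N$ has empty interior.** Let $\mathcal O=\mathcal O_\iota\times\mathcal O_0\times\mathcal O_1$ be a nonempty open product in $\mathcal F$. We construct a Borel mechanism $f^*$ that is a pointwise limit of elements of $\mathcal O$ and whose tuple is neither degenerate nor $N$-bad. By continuity and Step I, this implies $\mathcal O\not\subset\mathcal B_N$.

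If $d_\iota\ge1$, shrink $\mathcal O_\iota$ so that $Df_\iota(0)$ is invertible throughout it, and put $y=z_\iota$ and $\phi=f_\iota$. If $d_\iota=0$, put $y=z$ and $\phi=f_\nu(\cdot,u_0)$. In either case $y^t$ is an autonomous chain under $u_0$, with mechanism $\phi$. Let $q_t$ be its density and $\mu_y$ its noise mean. Smooth cutoffs show that bounded maps are dense in $\mathcal F$, so we may start from a bounded $f\in\mathcal O$.

*(II-a) Linearly independent marginals.* Let $T=\max_et_e$, and put $b_s=(sK,0,\dots,0)$. Choose a bounded smooth $\phi'$ with $\phi'+\mu_y=b_{s+1}$ on the ball of radius $K/3$ about $b_s$, for $0\le s<T$. Under $\phi'$,
$$
\Pr(|y^t-b_s|<K/3)\to\delta_{st}\qquad(1\le s,t\le T)
$$
as $K\to\infty$. For large $K$, the densities $q_1,\dots,q_T$ are therefore linearly independent, so their determinant at some $T$ points is nonzero. This determinant is entire in $\tau$ along $\phi+\tau(\phi'-\phi)$, and hence nonzero for arbitrarily small real $\tau$. We may thus assume that $q_1,\dots,q_T$ are linearly independent for our bounded $f\in\mathcal O$.

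*(II-b) Condition (D).* Write $\Lambda,\mu,Q$ for the control noise parameters and quadratic form. Choose $B$ with $|\Lambda(F(\cdot,u_0)+\mu)|\le B$. Choose $c_1,\dots,c_{d+1}\in\mathbb R^d$ so that the simplex with vertices $\Lambda c_i$ contains the centred ball of radius $B+1$. Then
$$
\max_ic_i^\top\Lambda x\ge(B+1)|x|\qquad(x\in\mathbb R^d). \tag{14}
$$

Fix a large $\rho$. The $q_t$ are analytic and linearly independent, so the vectors $q(y)=(q_{t_e-1}(y))_{e=0}^{d+1}$ with $|y|>\rho$ span $\mathbb R^{d+2}$. Choose $y_1,\dots,y_{d+1}$ in this region so that $\mathbf 1,q(y_1),\dots,q(y_{d+1})$ is a basis. This is an open condition, so we can also avoid the atoms of the law of $y^0$.

Let $W_i\subset\{|y|>\rho\}$ be disjoint open balls of radius $\eta$ about the $y_i$. Define $f^*$ by resetting
$$
F(z,u_0)=c_i-\mu\qquad\text{when }y\in W_i.
$$
The new $f_\iota$ still depends only on $z_\iota$, and we use it in both environments. Replacing the indicators of the $W_i$ by smooth cutoffs gives pointwise approximations of $f^*$. They agree with $f$ on the ball of radius $\rho$, and differ from $f$ by an amount bounded independently of $\rho$. So they lie in $\mathcal O$ when $\rho$ is large.

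Under $f^*$, put $v_i=(\Pr(y^{t_e-1}\in W_i))_{e=0}^{d+1}$. By continuity, $v_i/\operatorname{vol}(W_i)\to q(y_i)$ as $\eta\to0$. Fix $\eta$ so small that $\mathbf 1,v_1,\dots,v_{d+1}$ is a basis.

The mixing law of each control density $p_e$ consists of masses $(v_i)_e$ at the $c_i$, and a remainder supported in $\{|\Lambda m|\le B\}$. Combine these densities using the dual basis, and rescale. This gives a basis of their span of the form
$$
P_0=e^{-Q}M_0,\qquad P_i=e^{-Q}\big(e^{c_i^\top\Lambda z}+M_i\big)\quad(1\le i\le d+1),
$$
where $|M_i(z)|\le Ce^{B|\operatorname{Re}z|}$ for $0\le i\le d+1$. Also $\int P_0=1$, so $P_0\not\equiv0$.

If $P_i(z)=r_iP_0(z)$ for all $i$, then $e^{c_i^\top\Lambda z}=r_iM_0(z)-M_i(z)$. By (14),
$$
|\operatorname{Re}z|\le C+\log\big(1+\max_i|r_i|\big). \tag{15}
$$
In particular, (D) holds.

*(II-c) Full rank.* Suppose $(R_1,\dots,R_{d+1})$ has maximal rank less than $d$, attained at $z_0$. By the constant rank theorem, the analytic set $\{P_i=R_i(z_0)P_0\text{ for all }i\}$ has an irreducible component $X$ of positive dimension. By (15), $\operatorname{Re}z$ is bounded on $X$. So
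$$
|e^{z^\top z}|=e^{|\operatorname{Re}z|^2-|\operatorname{Im}z|^2}
$$
attains its maximum on the closed set $X$. By the maximum principle on irreducible analytic sets, it is constant there. Then $X$ is compact, which is impossible for a positive-dimensional analytic subset of $\mathbb C^d$. After reordering the $P_i$, we therefore have $G\not\equiv0$. The tuple $(p_e)$ is nondegenerate, because the rank of the ratio map does not depend on the basis.

*(II-d) Separation.* It remains to choose $\psi=f_\nu(\cdot,u_1)\in\mathcal O_1$, which does not affect the control densities. Fix a triple $(z,z',\alpha)$ from Lemma A.3. The set of $\psi$ with
$$
p_{d+2}(z)\ne\alpha\,p_{d+2}(z') \tag{16}
$$
is open by continuity. By analyticity along lines, it is dense as soon as it contains one bounded $\psi$.

Suppose it contains none. Put $\Theta(v)=\gamma_{u_1}(z-v)-\alpha\gamma_{u_1}(z'-v)$ for $v\in\mathbb R^d$. If $d_\iota=0$, constant choices of $\psi$ give $\Theta\equiv0$.

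If $d_\iota\ge1$, let $Y=z_\iota^{t_*-1}$ under $u_1$. It has a positive density that does not depend on $\psi$. We have $\mathbb E\,\Theta(f_\iota(Y),\psi(Y))=0$ for every bounded smooth function $\psi$ of $z_\iota$ alone. Let $\psi$ tend pointwise to a constant $m$ on an open ball $W$, and to infinity off $W$. Since $\Theta$ is bounded and vanishes at infinity,
$$
\mathbb E\big[\Theta(f_\iota(Y),m)\,\mathbf 1_W(Y)\big]=0\qquad\text{for all }W\text{ and }m.
$$
Near $0$, the map $f_\iota$ is still a local diffeomorphism. Hence $\Theta$ vanishes on a nonempty open subset of $\mathbb R^d$.

In both cases this is impossible, because $\gamma_{u_1}(z-v)/\gamma_{u_1}(z'-v)$ is a nonzero multiple of $\exp((z-z')^\top\Lambda(u_1)v)$ and $z\ne z'$.

By Baire's theorem, some $\psi\in\mathcal O_1$ satisfies (16) for all triples. With this choice in $f^*$, the tuple $(P_0,\dots,P_{d+1},p_{d+2})$ is separating and satisfies (D). Suppose $(p_e)$ were $N$-bad. Apply the same change of basis to the $\hat p_e$, and use Theorem A.4 with $p=p_0$. It makes $h$ affine, contradicting $\|D^2h(0)\|\ge1/N$. This completes Step II.

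**Step III: Identifiability of both blocks.** By Baire's theorem, $\mathcal F\setminus\bigcup_N\mathcal B_N$ is a dense $G_\delta$. Take $f$ in this set and a matching $\hat\theta$.

By nondegeneracy and the first part of Remark A.5, $h$ extends holomorphically near each point of a dense open subset of $\mathbb R^d$. Suppose $D^2h\ne0$ at such a point. Translate that point to $0$, and absorb the sign of $\det Dh$ into the $\hat p_e$. By Lemma A.1(a), the tuple is then $N$-bad for large $N$, a contradiction. Hence $h(w)=Aw+c$ on $\mathbb R^d$.

Comparing quadratic growth in (2) gives $A^\top\Lambda(u_i)A=\hat\Lambda(u_i)$ for $i=0,1$. Therefore
$$
A^{-1}\,\Lambda(u_0)^{-1}\Lambda(u_1)\,A=\hat\Lambda(u_0)^{-1}\hat\Lambda(u_1).
$$
By Assumption 4, the eigenvalue $1$ has multiplicity exactly $d_\iota$, and all other eigenvalues are simple. In both diagonal ratio matrices, the eigenspace of $1$ is thus the invariant block, and the other eigenspaces are the responsive coordinate axes. Since $A$ maps eigenspaces to eigenspaces, (3) and (4) follow. ∎

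## D Proof of Proposition 3

**(1) Too few snapshots.** Let $p_0,\dots,p_m$ be the latent densities of the observed snapshots. Consider the ratios $p_e/p_0$ for $1\le e\le m$, together with the coordinates of $z_\iota$ in the aligned case. In either case there are at most $d-2$ functions. By the constant rank theorem, there is a chart $y$ on some open set in which none of them depends on $y_1$ or $y_2$.

Write $p_0\,dz=\pi(y)\,dy$, and take a nonzero smooth $\psi$ with compact support in this chart. The flow of
$$
\pi^{-1}\big((\partial_2\psi)\,\partial_1-(\partial_1\psi)\,\partial_2\big)
$$
preserves $\pi\,dy$ and all the listed functions, hence every $p_e\,dz$. Its time-$\tau$ map $h$, for small $\tau>0$, is the identity outside a compact set but not everywhere. So $h$ is not affine. In the aligned case $h$ fixes $z_\iota$, so its responsive part is not affine. Take $\hat g=g\circ h$.

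**(2) Linear growth.** Let $d_\iota=0$, $d_\nu\ge2$ and $F=0$, with arbitrary noise parameters. Put $\Sigma_u=\Lambda(u)^{-1}$. For a rotation $O\ne I$ close to $I$, define
$$
S_u=O\Sigma_uO^\top,\qquad\hat\Sigma_u=(1-\varepsilon^2/4)\Sigma_u,\qquad B_u=(S_u-\hat\Sigma_u)^{1/2}S_u^{-1/2}.
$$
As $O\to I$ we have $B_u\to(\varepsilon/2)I$. So we may assume $\|B_u\|\le\varepsilon$ in all the finitely many environments.

Give the competitor the noise law $\mathcal N(O\mu(u),\hat\Sigma_u)$, the mechanism $w\mapsto B_u(w-O\mu(u))$, and the initial law $\mathcal N(O\mu(u),S_u)$. This law is stationary, because $B_uS_uB_u^\top+\hat\Sigma_u=S_u$. With $\hat g=g\circ O^\top$, all snapshots match, but (3) fails.

**(3) The invariant block.** Let $d_\iota=2$, $F=0$ and $n_\iota^t\sim\mathcal N(0,I)$, with Gaussian initial laws. Take any responsive noise parameters allowed by the theorem in question. Let $h$ fix $z_\nu$ and rotate $z_\iota$ by the angle $|z_\iota|^2$. This diffeomorphism preserves volume and $|z_\iota|$, hence every noise law.

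The states at different times are independent. So the model with $\hat g=g\circ h$ and unchanged latent parameters matches all snapshots and all transition laws. It is aligned, and the parent-removal assumption of [1] holds in every environment. Yet (4) fails. The same map contradicts the assertion, used in Step II-b of the proof in [1], that a smooth bijection between nondegenerate Gaussians must be affine. ∎
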